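# A SHARP LOCALITY EXPONENT FOR MULTIVARIATE DENSITY ESTIMATES WHICH USE ONLY DISTANCES AND INTEGRATE TO ONE

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Suppose that $x_1,\dots,x_n$ are drawn independently from a density $f$ on $\mathbb R^p$. By a *distance estimate* we mean an estimate of the form

$$\hat f_n(z)=\Phi_n(|x_1-z|,\dots,|x_n-z|), \tag{1.1}$$

where $\Phi_n$ is any Borel function and the distances are Euclidean. We ask how small a neighborhood of $z$ such an estimate can work with if it must also integrate to one.

The nearest neighbor estimate of Loftsgaarden and Quesenberry (1965) has the form (1.1). Its consistency rests on one property of $f$: near constancy on a sphere about $z$ which is expected to hold $N$ observations, where $N\to\infty$ however slowly. The radius of this sphere need not be known, and $f$ may be arbitrary outside it. The integral of the estimate, however, is infinite.

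With spherically symmetric kernels, (1.1) also covers the estimates of Moore and Yackel (1977), and local bandwidth selection in the manner of Lepski, Mammen and Spokoiny (1997). These too generally fail to integrate to one. The usual remedies go outside (1.1). Breiman, Meisel and Purcell (1977) use the distances between observations, and the correction of Gajek (1986) uses the entire estimated function. Terrell and Scott (1992) compare the two kinds of variable window. The closest earlier lower bound known to us is that of Zhao and Lai (2022), who show that kernel estimates lose to a truncated nearest neighbor estimate for heavy-tailed densities. Their bound concerns linear estimates with a single nonrandom bandwidth. Ours covers arbitrary nonlinear functions of all $n$ distances.

We measure error by $E|\hat f_n(z)/f(z)-1|$. We take its supremum over all $f$ and $z$ such that $1/n\le f(z)\le n$ and $f$ is within a factor $1\pm\tau$ of $f(z)$ on a sphere about $z$ of probability $N/n$. Here $\tau>0$ is fixed and may be arbitrarily small. For the nearest neighbor estimate this error is at most $\tau+o(1)$ whenever $N\to\infty$. We prove the following.

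- Let $p\ge2$ and $N=o(n^{p/(p+2)})$. Then every distance estimate which is a probability density has error greater than $1/4$ for large $n$. Allowing negative values does not help, provided $\int|\hat f_n|$ is bounded for each $n$ (Theorem 3.1).
- Let $N\ge n^{p/(p+2)+\gamma}$ for some $\gamma>0$. Then there is a distance estimate which is a probability density and has error at most $\tau+o(1)$ (Theorem 4.1). Thus the exponent $p/(p+2)$ is exact for $p\ge2$.
- For $p=1$ there is no obstruction, and $N\to\infty$ suffices (Theorem 5.1).

In the plane, for example, normalization raises the required number of neighbors from any divergent number to $n^{1/2+o(1)}$.

The main step shows that normalization restricts the Fourier transform of (1.1). Along suitable mixtures, the mean of the estimate is then a polynomial of low degree. Applying Markov's inequality to such a polynomial follows the polynomial method of Nisan and Szegedy (1994). The construction in Section 4 multiplies low frequency weights by high frequency kernels, as in the paraproduct of Bony (1981).

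The lower bound concerns error in the mean; convergence in probability alone is not studied. We also leave open the factor $n^{o(1)}$ at the threshold.

**2. Preliminaries and notation.** Write $S_{r,z}=\{x:|x-z|\le r\}$ and $S_r=S_{r,0}$, and let $|S_r|$ be the volume. A distance estimate is *normalized* if, for almost every sample, $\int\hat f_n=1$ and $\int|\hat f_n|$ is at most a constant, which may depend on $n$. It is *proper* if it is also nonnegative, in which case the bound is automatic.

Fix $0<\tau<1$. Let $1\le N=N(n)\le n$ and $\alpha=N/n$. Let $\mathcal C_n$ be the class of pairs $(f,z)$ such that $1/n\le f(z)\le n$ and, for some $R$,

$$\int_{S_{R,z}}f=\alpha,\qquad |f(x)/f(z)-1|\le\tau\quad\text{on }S_{R,z}. \tag{2.1}$$

The class shrinks as $N$ increases. Put

$$\mathcal E(\hat f_n)=\sup_{(f,z)\in\mathcal C_n}E\,|\hat f_n(z)/f(z)-1|. \tag{2.2}$$

Let $r_1\le\dots\le r_n$ be the ordered distances from $z$, and let $U_k$ be the probability of $S_{r_k,z}$. Since $U_k$ has the Beta$(k,n-k+1)$ distribution,

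$$E\,\frac{k-1}{nU_k}=1\quad(k\ge2),\qquad \operatorname{var}\frac{k-1}{nU_k}\le\frac1{k-2}\quad(k\ge3). \tag{2.3}$$

For $k=\lfloor N/2\rfloor$, Chebyshev's inequality gives

$$P\{r_k>R\}\le4/N. \tag{2.4}$$

The nearest neighbor estimate is $k/\{(n+1)|S_{r_k}|\}$. If $r_k\le R$, it is within a factor $1\pm\tau$ of $f(z)k/\{(n+1)U_k\}$. Otherwise it is at most $f(z)$. Its error (2.2) is therefore at most $\tau+o(1)$ when $N\to\infty$.

The Fourier transform is denoted by $\mathcal F$, and the *spectrum* of a function is the support of its transform. The unit mass at $0$ is $\delta$. We fix two real, spherically symmetric Schwartz functions:

- a density $K$ with $K\le K(0)$ and spectrum in $S_1$;
- a function $L$ with $\mathcal FL=1$ on $S_2$.

For $K$ one may take the normalized square of a function whose transform is smooth, radial, nonnegative and supported in $S_{1/2}$. Kernels are rescaled by $K_h(x)=h^{-p}K(x/h)$. The letter $C$ denotes constants which do not depend on $n$, $f$ or $z$.

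We use Markov's inequality (see Borwein and Erdélyi (1995)): if a real polynomial of degree at most $d$ is bounded in absolute value by $M$ on an interval of length $l$, then its derivative is bounded there by $2d^2M/l$.

**3. A lower bound for normalized estimates.** In this section $p\ge2$ and $\hat f_n$ is normalized. Put $F(y_1,\dots,y_n)=\Phi_n(|y_1|,\dots,|y_n|)$. Integrating the bound on $\int_{S_1}|\hat f_n|$ against $\prod(1+|x_i|)^{-p-1}$ shows that

$$\int|F(y)|\prod_i(1+|y_i|)^{-p-1}\,dy<\infty. \tag{3.1}$$

In particular $F$ is a tempered distribution on $\mathbb R^{np}$.

Roughly, normalization says that $\mathcal FF$ vanishes at the nonzero points where $\xi_1+\dots+\xi_n=0$. Since only distances are used, the $\xi_i$ may be rotated separately. So the transform should vanish whenever the lengths $|\xi_i|$ are the sides of a polygon.

LEMMA 3.1. *The spectrum of $F$ is contained in the set where $\sum_i|\xi_i|\le2\max_i|\xi_i|$.*

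*Proof.* Let $H=\{\xi:\sum\xi_i=0\}$, and let $\chi$ be smooth with compact support in $H\setminus\{0\}$. Choose a Schwartz function $u$ on $\mathbb R^{np}$ with $\mathcal Fu=\chi$ on $H$. Then $\int u=0$, so normalization and Fubini's theorem give

$$0=\int u(x)\int\hat f_n(z)\,dz\,dx=\int F(y)\int u(y_1+z,\dots,y_n+z)\,dz\,dy.$$

By Fourier inversion this says

$$\int F(y)\Big\{\int_He^{i\langle\xi,y\rangle}\chi(\xi)\,d\xi\Big\}dy=0, \tag{3.2}$$

and the outer integral converges absolutely.

Fix $\xi^0$ with $\sum|\xi_i^0|>2\max|\xi^0_i|$, and put $I=\{i:\xi_i^0\ne0\}$. Let $\Gamma$ be the group which rotates the blocks $\xi_i$, $i\in I$, independently. Its orbits are the fibers of the map

$$\rho(\xi)=\big((|\xi_i|)_{i\in I},\ (\xi_i)_{i\notin I}\big).$$

The lengths $|\xi_i^0|$, $i\in I$, satisfy the strict polygon inequality, so they are the sides of a nondegenerate plane polygon. Since $F$ is $\Gamma$-invariant, we may assume that $\xi^0\in H$ and that two blocks $\xi^0_a,\xi^0_b$ are not parallel.

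The restriction of $\rho$ to $H$ is a submersion at $\xi^0$. Indeed, take any $v\in\mathbb R^{np}$ with a prescribed image under $d\rho$. Add to $v_a$ and $v_b$ vectors orthogonal to $\xi_a^0$ and $\xi_b^0$ respectively. The image is unchanged, and we can make $\sum v_i=0$, because the two orthogonal complements span $\mathbb R^p$.

Hence $\rho(\xi^0)$ has a small neighborhood $W$ such that every smooth density with compact support in $W$ is the image under $\rho$ of some measure $\chi\,d\xi$ on $H$ as above. Let $\psi$ be a $\Gamma$-invariant test function on $\mathbb R^{np}$ supported in $\rho^{-1}(W)$. Choose $\chi$ so that $\chi\,d\xi$ and $\psi\,d\xi$ have the same image. An invariant measure is determined by its image, so the $\Gamma$-average of $\chi\,d\xi$ is $\psi\,d\xi$. Averaging (3.2) over $\Gamma$ gives

$$\int F(y)\int e^{i\langle\xi,y\rangle}\psi(\xi)\,d\xi\,dy=0.$$

The same holds for noninvariant $\psi$, since averaging $\psi$ does not change the left side. Thus $\mathcal FF$ vanishes near $\xi^0$. ∎

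LEMMA 3.2. *Let $\varphi_0,\varphi_1,\varphi_2$ be $O((1+|x|)^{-p-1})$, with spectra in $S_\Omega$. Suppose that $\mathcal F\varphi_1$ and $\mathcal F\varphi_2$ vanish on $S_2$. Then*

$$\int F(y)\prod_{i=1}^n(\varphi_0+t\varphi_1+s\varphi_2)(y_i)\,dy$$

*is a polynomial in $(t,s)$ of degree at most $\Omega$.*

*Proof.* Expand the product. A term of degree $d>\Omega$ has its spectrum in the set where $\sum|\xi_i|\ge2d>2\Omega\ge2\max|\xi_i|$. Multiply each factor by $K(\epsilon y_i)/K(0)$. For small $\epsilon$ this gives a Schwartz function whose spectrum is compact and misses the set in Lemma 3.1. Its integral against $F$ is zero. Now let $\epsilon\to0$, using (3.1). ∎

LEMMA 3.3. *Fix $c>0$, and let $d\ge1$ and $t_0>0$ vary so that $d^2t_0\to0$. If $P$ has degree at most $d$ and $|P(t)|\le t$ on $[t_0,c]$, then*

$$|P(0)|\le(2+o(1))t_0,\qquad |P(s)-P(0)|\le(1+o(1))|s|\quad\text{for }|s|\le t_0.$$

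*Proof.* Choose $\lambda\to\infty$ with $\lambda d^2t_0\to0$. Let $M$ be the maximum modulus of the polynomial $\{P(t)-P(0)\}/t$ on $[-t_0,c]$. On $[\lambda t_0,c]$ this polynomial is bounded by $1+|P(0)|/(\lambda t_0)$. Markov's inequality gives

$$M\le1+\frac{|P(0)|}{\lambda t_0}+\frac{2(\lambda+1)t_0d^2}{c}\,M.$$

Evaluation at $t_0$ gives $|P(0)|\le t_0(1+M)$. Together these yield $M\le1+o(1)$, and both assertions follow. ∎

THEOREM 3.1. *Let $p\ge2$, $0<\tau<1$ and $N=o(n^{p/(p+2)})$. For every sequence of normalized distance estimates, $\mathcal E(\hat f_n)>1/4$ for all large $n$.*

*Proof.* Suppose that $\mathcal E(\hat f_n)\le1/4$ along a subsequence. The estimate must then respond to a narrow peak at the origin. It cannot respond much to an equally narrow hole in a low plateau, since the sample does not reveal the hole. We shall see that a polynomial of low degree cannot meet both demands.

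The first step constructs the densities. Choose $r$ with $|S_{2r}|\sup|L|<1$. By the contraction principle there is a bounded $u$, supported in $S_{2r}$, with $u=L+L*u$ on $S_{2r}$. Put $b=L+L*u-u$. Then $b$ is bounded, rapidly decreasing, and zero on $S_{2r}$. Moreover

$$\delta-b=(\delta+u)*(\delta-L),$$

so $\mathcal F(\delta-b)=0$ on $S_2$. (Prescribing a function and its transform on two bounded sets is classical; cf. Amrein and Berthier (1977).)

Let $w$ be the uniform density on $S_r$, and $w_0$ its height. Then $w*b$ vanishes on $S_r$. Let $f^0$ be the density which is zero on $S_r$ and proportional to $(1+|x|)^{-p-1}$ elsewhere. Choose $c>0$ with

$$c\,(|b|+|w*b|)\le f^0/2. \tag{3.3}$$

Put $h=n^{-1/(p+2)}$, and for $|t|,|s|\le c$ define

$$f_{t,s}=K_h*(f^0-t\,w*b-sb)+t\,K_h*w+sK_h. \tag{3.4}$$

This function has integral one, and it is a density if $t,s\ge0$. The coefficients of $t$ and $s$ are $K_h*w*(\delta-b)$ and $K_h*(\delta-b)$. By Lemma 3.2,

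$$\Psi(t,s)=\int F(y)\prod_if_{t,s}(y_i)\,dy$$

is a polynomial of degree at most $1/h$. Whenever $f_{t,s}$ is a density, $\Psi(t,s)$ is the mean of $\hat f_n(0)$.

Since $K$ decreases rapidly, we have uniformly

$$f_{t,s}(x)=tw_0+sK_h(x)+O(n^{-2})\quad\text{on }S_{r/2}. \tag{3.5}$$

Choose $\theta>0$ so that $K\ge(1-\tau/2)K(0)$ on $S_\theta$. Let $t_0=C_1\alpha$, where $C_1\ge1$ is a large constant. For $t,s\in[t_0,c]$ and large $n$, the pairs $(f_{t,0},0)$ and $(f_{0,s},0)$ belong to $\mathcal C_n$. This follows from (3.5), applied on $S_{r/2}$ and on $S_{\theta h}$ respectively. The hypothesis on $N$ says that

$$t_0/h^2\to0, \tag{3.6}$$

so Lemma 3.3 is available with $d=1/h$.

The second step makes the hole. Define $\sigma$ by

$$\sigma K_h(0)=\tfrac34t_0w_0.$$

Then $\sigma\le t_0$ for large $n$, and $n\sigma=O(t_0/h^2)\to0$. We claim that for $t\in[t_0,c]$,

$$0\le f_{t,-\sigma}\le(1+\sigma/c)f_{t,0}. \tag{3.7}$$

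On $S_{r/2}$ the first inequality follows from (3.5). Outside $S_{r/2}$ we have $\sigma K_h(x)\le Cn^{-2}(1+|x|)^{-p-1}$, while the other two terms of (3.4) add up to at least

$$K_h*(f^0/2+w/n)(x)\ge(Cn)^{-1}(1+|x|)^{-p-1}.$$

The second inequality holds because $f_{t,-\sigma}-f_{t,0}\le\sigma K_h*|b|$, and $K_h*|b|\le f_{t,0}/c$ by (3.3).

Let $\Lambda$ be the likelihood ratio of the sample for $f_{t,-\sigma}$ against the everywhere positive density $f_{t,0}$. By (3.7), $0\le\Lambda\le2$ for large $n$. Taking expectations under $f_{t,0}$, we obtain

$$|\Psi(t,0)-\Psi(t,-\sigma)|=\big|E\{(\hat f_n(0)-f_{t,0}(0))(1-\Lambda)\}\big|\le(\tfrac14+o(1))\,w_0t$$

uniformly on $[t_0,c]$. The first part of Lemma 3.3 now gives

$$|\Psi(0,0)-\Psi(0,-\sigma)|\le(\tfrac12+o(1))\,w_0t_0. \tag{3.8}$$

The last step uses the peak. Uniformly for $s\in[t_0,c]$, the error bound at $f_{0,s}$ gives

$$|\Psi(0,s)-sK_h(0)|\le(\tfrac14+o(1))\,sK_h(0).$$

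Apply the second part of Lemma 3.3 to this polynomial at $s=-\sigma$. The result is

$$\Psi(0,0)-\Psi(0,-\sigma)\ge(\tfrac34-o(1))\,\sigma K_h(0)=(\tfrac9{16}-o(1))\,w_0t_0.$$

This contradicts (3.8). ∎

**4. A proper estimate attaining the exponent.** Suppose that $N\ge n^{p/(p+2)+\gamma}$. Since $\mathcal C_n$ shrinks as $N$ increases, we may assume $\alpha=n^{-2/(p+2)+\gamma}$ with $0<\gamma<2/(p+2)$.

We shall mix kernel estimates of many widths, with weights which depend on $z$ and have bounded spectrum. Deleting the corresponding low frequencies from differences of kernels makes the integral exactly one. The deletion produces small negative terms, and these are covered by a finite chain of wider kernels.

For a fixed integer $m\ge1$ put

$$B=\lceil\alpha^{-1/(2m-1)}\rceil,\qquad D=B^m,\qquad D_j=B^{m-j}\quad(0\le j\le m).$$

Then $B$ grows like a positive power of $n$, and $D^2\alpha\sim B$. Because $N\alpha^{p/2}=n^{\gamma(p+2)/2}$, we can fix $m$ so large that, for large $n$,

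$$(B^3D)^p\le N/B. \tag{4.1}$$

In particular $N\ge B^2$ and $D^2/n\le C/B$.

Let $G$ be the density proportional to $(1+|x|)^{-p-3}$. There is a constant $C_0$ such that

$$|G_s*L_S-L_S|\le C_0(s/S)^2G_S\qquad(0<s\le S). \tag{4.2}$$

To see this, take $S=1$ and write the difference as

$$\int G_s(y)\{L(x-y)-L(x)+\langle y,\nabla L(x)\rangle\}\,dy.$$

Where $|y|\le(1+|x|)/2$, the expression in braces is at most $C|y|^2G(x)$ in absolute value. Elsewhere its last two terms obey the same bound. Its first term is integrable in $y$, and on that region $G_s(y)\le Cs^2G(x)$. Since $\int|y|^2G_s(y)\,dy=Cs^2$, (4.2) follows.

Let $T_d$ be the Chebyshev polynomial of degree $d$, and put

$$Q(t)=\frac{1-T_D(1-2t)}{2D^2t},\qquad W_d(t)=\frac{1-T_d(1-2t)/T_d(1+2d^{-2})}{1+d^2t}.$$

These are polynomials of degrees $D-1$ and $d-1$. On $[0,1]$ they satisfy

$$0\le Q(t)\le\min\Big(1,\frac1{D^2t}\Big),\qquad 1-Q(t)\le2D^2t,\qquad \tfrac23\le(1+d^2t)W_d(t)\le\tfrac43. \tag{4.3}$$

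The first statement follows from $Q(\sin^2\phi)=\sin^2(D\phi)/(D\sin\phi)^2$. The second follows from $Q(0)=1$ and Markov's inequality. The third follows from $T_d(1+2d^{-2})\ge3$.

Let $\mu$ be the empirical measure. For $0\le i\le\lceil6\log_2n\rceil$ put $h_i=2^in^{-4}$ and

$$q_i(z)=\int\frac{K((z-x)/h_i)}{K(0)}\,\mu(dx)\in[0,1].$$

Define the weights

$$a_{i0}=(1-B^{-1})\,Q(q_i)\prod_{i'>i}\{1-Q(q_{i'})\},\qquad a_{ij}=(6C_0/B^2)^j\,W_{D_j}(q_i)\quad(1\le j\le m).$$

Thus $a_{i0}$ picks out the largest scale at which little mass is seen near $z$. Put $s_{ij}=h_i/(BD_j)$ and $G_{ij}=G_{s_{ij}}$. Put $L_{ij}=L_{s_{i,j+1}}$ for $j<m$, and $L_{im}=0$. The estimate is

$$\hat f_n=G_{00}*\mu+\sum_i\sum_{j=0}^ma_{ij}\cdot\big[(G_{ij}-G_{00})*(\delta-L_{ij})*\mu\big]. \tag{4.4}$$

Every kernel here is spherically symmetric, so (4.4) is a distance estimate.

THEOREM 4.1. *Let $p\ge1$, $0<\tau<1$ and $N\ge n^{p/(p+2)+\gamma}$, where $\gamma>0$. For large $n$ the estimate (4.4) is a probability density for every sample, and $\mathcal E(\hat f_n)\le\tau+o(1)$.*

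*Proof.* We first compute the integral. The spectrum of $q_i$ lies in $S_{1/h_i}$. So for $j<m$, the weight $a_{ij}$ is a constant plus a Schwartz function whose spectrum lies in the sphere of radius $2D_j/h_i=2/s_{i,j+1}$. The bracket which it multiplies is integrable, and its transform vanishes on that sphere. By Parseval's formula the product has integral zero. For $j=m$ the weight is constant and the bracket has integral zero. Hence $\int\hat f_n=1$.

Next we prove nonnegativity. We have $\sum_ia_{i0}\le1-1/B$, and the remaining weights total at most $C(\log n)/B^2$. Thus $a_*=1-\sum_{i,j}a_{ij}\ge0$ for large $n$. Rewrite (4.4) as

$$\hat f_n=a_*\,(G_{00}*\mu)+\sum_{i,j}a_{ij}\,(G_{ij}*\mu)-\sum_i\sum_{j<m}a_{ij}\big[(G_{ij}-G_{00})*L_{ij}*\mu\big].$$

By (4.3), $Q\le3W_{D_1}$ and $W_{D_j}\le2W_{D_{j+1}}$. With (4.2) this gives

$$a_{ij}\,|(G_{ij}-G_{00})*L_{ij}*\mu|\le2C_0B^{-2}a_{ij}\,(G_{i,j+1}*\mu)\le a_{i,j+1}\,(G_{i,j+1}*\mu).$$

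Consequently

$$0\le\hat f_n-\sum_ia_{i0}\,(G_{i0}*\mu)\le a_*\,(G_{00}*\mu)+2\sum_i\sum_{j\ge1}a_{ij}\,(G_{ij}*\mu). \tag{4.5}$$

In particular $\hat f_n\ge0$.

It remains to bound the error. Let $(f,z)\in\mathcal C_n$, with $R$ as in (2.1). Then $f(z)R^p$ lies between two constant multiples of $\alpha$. Since $1/n\le f(z)\le n$, for large $n$ there is an index $i_0$ with

$$R/(2B^2)<h_{i_0}\le R/B^2.$$

Consider first the observations outside $S_{R,z}$. For $|y|>R$,

$$G_{ij}(y)\le CR^{-p}\min(1,s_{ij}^2/|y|^2)\le CR^{-p}\{K(y/h_i)/K(0)+D_j^{-2}\},$$

because $K$ is bounded below near $0$. Also $a_{ij}\le CB^{-2j}/(1+D_j^2q_i)$ for every $j\ge0$. These observations therefore contribute at most

$$CR^{-p}B^{-2j}D_j^{-2}=CR^{-p}D^{-2}\le Cf(z)/B \tag{4.6}$$

to each term $a_{ij}(G_{ij}*\mu)$ at $z$. The same bound holds for their contribution to $a_*(G_{00}*\mu)$, since $s_{00}\le R/D$.

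Let $Y_{ij}$ be the contribution of the observations inside $S_{R,z}$ to $G_{ij}*\mu(z)$. Then $EY_{ij}\le2f(z)$, and so

$$E(a_{ij}Y_{ij})\le Cf(z)/B^2\qquad(j\ge1). \tag{4.7}$$

For $i\ge i_0$ we have $s_{i0}\ge R/(2B^3D)$, and (4.1) gives

$$\operatorname{var}Y_{i0}\le Cf(z)/(ns_{i0}^p)\le Cf(z)^2/B. \tag{4.8}$$

The terms with $j=0$ fall into three groups.

(a) *Small scales, $i<i_0$.* Put $Z=2D^2q_{i_0}(z)$. The rapid decrease of $K$ gives

$$Eq_{i_0}(z)\le Cf(z)h_{i_0}^p+\sup_{|y|\ge B^2}K(y)/K(0)\le C\alpha/B^2.$$

Hence $EZ\le C/B$. Separating the diagonal terms of the double sum over observations, we also find, for every $i$,

$$E(ZY_{i0})\le2D^2\{Eq_{i_0}(z)+1/n\}\,EY_{i0}\le Cf(z)/B.$$

Telescoping and (4.3) show that

$$\sum_{i\ge i_0}a_{i0}=(1-B^{-1})\Big[1-\prod_{i\ge i_0}\{1-Q(q_i)\}\Big]\ge1-B^{-1}-Z.$$

So $a_*+\sum_{i<i_0}a_{i0}\le B^{-1}+Z$. It follows that $a_*Y_{00}$, and each $a_{i0}Y_{i0}$ with $i<i_0$, has mean at most $Cf(z)/B$.

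(b) *Large scales, $h_i\ge R$.* Fix $\theta\in(0,1]$ with $K\ge K(0)/2$ on $S_\theta$. Then $q_i(z)\ge\mu(S_{\theta R,z})/2$. By Chebyshev's inequality this exceeds $\alpha/C$ except with probability at most $C/N$. Thus $Ea_{i0}\le C/B$, by (4.3). The Schwarz inequality and (4.8) give $E(a_{i0}Y_{i0})\le Cf(z)B^{-1/2}$.

(c) *The remaining scales.* Here $s_{i0}\le R/B$, so $|EY_{i0}-f(z)|\le(\tau+C/B)f(z)$, and (4.8) applies. By (a) and (b), the total weight of these scales falls short of one by a nonnegative variable with mean at most $C(\log n)/B$.

There are $O(\log n)$ terms in (4.5). Combining (4.6)–(4.8) with (a)–(c), we obtain

$$E|\hat f_n(z)/f(z)-1|\le\tau+CB^{-1/2}\log n$$

uniformly over $\mathcal C_n$. ∎

**5. The special case $p=1$.** Lemma 3.1 needs a polygon with two nonparallel sides. On the line Theorem 3.1 itself fails, because the distances from a point outside the range of the sample reveal the whole sample, up to translation and reflection. Any missing mass can be computed there and placed there.

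Let $p=1$, $k=\lfloor N/2\rfloor$ and $\epsilon=k^{-1/2}$. Let $\nu(z)$ be the number of observations within distance $\epsilon r_k(z)$ of $z$, and put

$$g(z)=(1-3\epsilon)\,\frac{\nu(z)}{2n\epsilon r_k(z)}, \tag{5.1}$$

with $g=0$ where $r_k=0$. With $\Delta=r_n-r_1$, put

$$\psi(z)=\frac1{2n^2r_1}\quad\text{if }\Delta<r_1<e^{n^2}\Delta,\qquad \psi(z)=0\quad\text{otherwise}. \tag{5.2}$$

THEOREM 5.1. *Let $p=1$, $0<\tau<1$ and $N\to\infty$. For large $n$ there is a Borel function $v$ such that*

$$\hat f_n(z)=g(z)+v(r_1,\dots,r_n)\,\psi(z)$$

*is a proper distance estimate, and $\mathcal E(\hat f_n)\le\tau+o(1)$.*

*Proof.* The function $r_k$ is Lipschitz with constant one. So $|z-x_j|\le\epsilon r_k(z)$ implies

$$\frac{r_k(x_j)}{1+\epsilon}\le r_k(z)\le\frac{r_k(x_j)}{1-\epsilon}.$$

Summing over $j$, we see that the mass $M(x)=\int g$ satisfies, for large $n$,

$$0\le M(x)\le(1-3\epsilon)(1+\epsilon)/(1-\epsilon)\le1-\epsilon.$$

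Consider the bounded Borel functions $v$ of samples with range $d>0$ which are invariant under translation, reflection and permutation. On this space define

$$(Av)(x)=\int_{\min x_j}^{\max x_j}v(r_1(z),\dots,r_n(z))\,\psi(z)\,dz,$$

where the integrand is zero if $\psi(z)=0$. If $\psi(z)\ne0$, then $2r_1>r_n\ge d/2$, so $\psi(z)\le2/(n^2d)$. Thus $A$ has norm at most $2/n^2$ for the supremum norm. The equation

$$v+Av=1-M$$

therefore has a solution with $|v|\le2$, and then $v\ge\epsilon-4/n^2>0$.

For $z$ outside the range of the sample, $v(r_1,\dots,r_n)=v(x)$ and $\Delta=d$. The integral of $\psi$ over these $z$ is one. Hence $\int\hat f_n=M+v+Av=1$, and the estimate is proper.

Now let $(f,z)\in\mathcal C_n$. Where $\psi\ne0$ we have $r_2<2r_1$, so $v\psi\le2/(n^2r_2)$. By (2.1) and (2.3),

$$E(1/r_2)\le1/R+4f(z)E(1/U_2)\le8nf(z).$$

The added term thus has mean at most $16f(z)/n$.

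It remains to treat $g$. Let $V$ be the probability of $S_{\epsilon r_k,z}$. Given $r_k$, the count $\nu$ is binomial with parameters $k-1$ and $V/U_k$. On the event $r_k\le R$ we have $V/U_k\ge\epsilon/C$. Since $k\epsilon\to\infty$, it follows from (2.3) that

$$E\big\{|\nu/(nV)-1|;\ r_k\le R\big\}\to0$$

uniformly over $\mathcal C_n$. On the same event, $V/(2\epsilon r_k)$ is within a factor $1\pm\tau$ of $f(z)$. On the complementary event, $g\le k/(2n\epsilon R)\le f(z)/\epsilon$. By (2.4) that event contributes $O(1/(N\epsilon))=o(1)$ to the error. ∎

## REFERENCES

Amrein, W. O. and Berthier, A. M. (1977). On support properties of $L^p$-functions and their Fourier transforms. *J. Funct. Anal.* **24** 258–267.

Bony, J.-M. (1981). Calcul symbolique et propagation des singularités pour les équations aux dérivées partielles non linéaires. *Ann. Sci. École Norm. Sup.* **14** 209–246.

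Borwein, P. and Erdélyi, T. (1995). *Polynomials and Polynomial Inequalities.* Springer, New York.

Breiman, L., Meisel, W. and Purcell, E. (1977). Variable kernel estimates of multivariate densities. *Technometrics* **19** 135–144.

Gajek, L. (1986). On improving density estimators which are not bona fide functions. *Ann. Statist.* **14** 1612–1618.

Lepski, O. V., Mammen, E. and Spokoiny, V. G. (1997). Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors. *Ann. Statist.* **25** 929–947.

Loftsgaarden, D. O. and Quesenberry, C. P. (1965). A nonparametric estimate of a multivariate density function. *Ann. Math. Statist.* **36** 1049–1051.

Moore, D. S. and Yackel, J. W. (1977). Consistency properties of nearest neighbor density function estimators. *Ann. Statist.* **5** 143–154.

Nisan, N. and Szegedy, M. (1994). On the degree of Boolean functions as real polynomials. *Comput. Complexity* **4** 301–313.

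Terrell, G. R. and Scott, D. W. (1992). Variable kernel density estimation. *Ann. Statist.* **20** 1236–1265.

Zhao, P. and Lai, L. (2022). Analysis of KNN density estimation. *IEEE Trans. Inform. Theory* **68** 7971–7995. arXiv:2010.00438.
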